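\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sat}{sat}
\newcommand{\tb}{\bar\tau}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Prot}{\mathcal{P}}

\begin{document}

\title{Smith Predictors without Packet Numbers:\\ Optimal Peak Gains and, for Stable Plants,\\ Stability for Every Delay Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability criteria for networked Smith predictors admit smaller delays if the packets are not numbered. They assume, however, that the receiver picks an arbitrary packet. This paper asks how well the best receiver can do, for a scalar output and a lossless network with a known delay bound $\tb$. For receivers that use the packets alone, the least peak gain from output increments to transmission errors is determined. If the predictor may compensate an additional constant delay, this gain is $\tb$ for selection rules that ignore the values, $\tb/\sqrt2+O(1)$ for linear rules, and $\tb/2$ for arbitrary rules. The last value is attained by a midrange, whose $\ell_2$ gain is within a factor $2.1$ of the optimum. For stable plants, a receiver that also uses the model inside the predictor and knows the starting instant removes the limit on the delay. For every $\tb$, it gives the exact nominal reference response. With one parameter chosen small enough, it also retains the classical robust stability condition and integral action.
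\end{abstract}

\section{Introduction}

The Smith predictor \cite{Smith} and its filtered version \cite{Normey} compensate for constant time delays. In a packet network, the delays vary and samples may overtake each other. The resulting error can be treated as an uncertainty that is driven by the increments of the plant output \cite{KaoLincoln}. Its gain then decides how much delay a small gain criterion admits.

Steinberger and Horn \cite{SH1}, \cite{SH2} showed that this gain depends on the protocol of the receiver. For packet delays between $0$ and $\tb$, the $\ell_2$ gain reported in \cite{SH2} is $\tb$ if numbered packets are used and outdated ones are skipped (protocol $\Prot_1$). It is about $1.53\,\tb$ if there are no numbers and any arriving packet may be taken (protocol $\Prot_3$). In \cite{SH3}, the nominal delay is shifted, and the gain for $\Prot_3$ is estimated by $\tb$. In these works, the protocol is given and the worst delay pattern is sought.

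Unknown, rapidly varying delays have also been studied without reference to packets. Bounds on the delay variation tolerated by predictor feedback are derived in \cite{KK}, and large variations are handled in \cite{ZFW} for the single integrator. Codes against bounded reordering are constructed in \cite{LSY}, but they change what is transmitted.

The present paper keeps the transmitter and the network of \cite{SH2} and optimizes the receiver. How much of the loss is caused by the missing numbers, and how much by a poor use of the packets? The contributions are:
\begin{enumerate}
\item[(a)] The least peak gain of a protocol that uses only the unnumbered packets is found exactly. It is $3\tb/2$ without and $\tb/2$ with an additional constant delay.
\item[(b)] For linear protocols, the corresponding values are $(1+1/\sqrt2)\tb$ and $\tb/\sqrt2$, up to an additive error below $2$. For rules that select a packet regardless of its value, they are $2\tb$ and $\tb$.
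\item[(c)] With an additional delay $\tb$, the protocol from (a) has an $\ell_2$ gain bound of about $0.66\,\tb$ for large $\tb$. This gives a stability criterion for stable and unstable plants.
\item[(d)] For stable plants and every $\tb$, a protocol is given that uses the plant model and the starting instant. It preserves the nominal reference response and, with one parameter small enough, the classical robust stability condition and zero steady-state error.
\end{enumerate}
Taking the center of an uncertainty set, as in (a), is standard in set membership estimation \cite{MV}. The protocol in (d) borrows from nearest neighbor data association \cite{BF} and from dead zones in adaptive control \cite{PN}.

Section~\ref{sec:problem} defines the loop and the classes of protocols. Protocols without and with a plant model are treated in Sections~\ref{sec:free} and~\ref{sec:model}. Section~\ref{sec:summary} lists what remains open, and the proofs are collected in the appendices.

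\emph{Notation:} For a sequence $x=(x_k)$, the $p$-norm of $(x_0,\ldots,x_T)$ is $\|x\|_{p,T}$. For a transfer function, $\|G\|_\infty$ is the peak of its magnitude plot. The point of an interval $I$ closest to $x$ is $\sat_I(x)$, and $(x)_+=\max\{x,0\}$.

\section{Problem Formulation}\label{sec:problem}

The plant is $y=P(z)(u+w)$, with scalar input $u$, disturbance $w$ and
\begin{equation}
P(z)=\hat P(z)\,z^{-\hat d}\big(1+\delta P(z)\big).
\end{equation}
All transfer functions are rational and proper, $\hat P$ is strictly proper, $\delta P$ is stable, and all systems start at rest. The minimal network delay is included in $\hat d$. A receiver delivers a sequence $\hat y$ to the filtered Smith predictor
\begin{equation}\label{eq:fsp}
u=C\,(Vr-Hu-F\hat y),\quad H=\hat P\big(1-z^{-\hat d-\sigma}F\big),
\end{equation}
where $r$ is the reference. The integer $\sigma\ge0$ is an additional constant delay granted to the receiver. The design in \cite{SH2} has $\sigma=0$.

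\begin{assumption}[Nominal design]\label{as:design}
Controller $C$ internally stabilizes $\hat P$, and $V$, $F$ and $H$ are stable.
\end{assumption}

\begin{assumption}[Unnumbered packets]\label{as:net}
Sample $y_j$ is sent at instant $j$ and arrives at $j+\tau_j$, where $\tau_j\in\{0,\ldots,\tb\}$ and $\tb\ge1$ is known. At each instant, the receiver obtains only the list of the arriving values, in an order chosen by the network. For $j<0$, we set $y_j=0$ and $\tau_j=0$.
\end{assumption}

A choice of all delays and list orders is called a \emph{pattern}. The loop is called finite gain $\ell_p$ stable if $\|u\|_{p,T}+\|y\|_{p,T}$ is at most a constant times $\|r\|_{p,T}+\|w\|_{p,T}$, for all $T$, all inputs and all patterns.

\begin{definition}[Protocols]
A \emph{model-free} protocol is any causal map from the received lists to $\hat y$. It is \emph{linear} if $\hat y_k$ is a finite linear combination of list entries, with coefficients that depend only on $k$ and on the lengths of the lists received so far. It is \emph{selecting} if, moreover, one coefficient equals one and all others are zero.
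\end{definition}

Protocol $\Prot_3$ with a choice by buffer position is selecting. The quality of a protocol is measured by means of
\begin{equation}
\eta_k=\hat y_k-y_{k-\sigma},\qquad v_k=y_k-y_{k-1}.
\end{equation}

\begin{definition}[Gains]
For $p\in\{2,\infty\}$, the gain $\alpha_p$ of a model-free protocol is the least constant such that $\|\eta\|_{p,T}\le\alpha_p\|v\|_{p,T}$ for all $T$, all sequences $y$ and all patterns. The gain $\alpha_\infty$ is called the peak gain.
\end{definition}

With $\hat T=C\hat P/(1+C\hat P)$ and $\delta P=0$, relation \eqref{eq:fsp} gives
\begin{equation}\label{eq:loop}
y=y^0-F\hat T z^{-\hat d}\eta .
\end{equation}
Here $y^0$ is the output of the loop with $\hat y_k=y_{k-\sigma}$, which is internally stable \cite{Normey}. Apart from a delay and a sign, the transfer function from $\eta$ to $v$ is therefore
\begin{equation}
M(z)=F(z)\hat T(z)\frac{z-1}{z}.
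\end{equation}

\section{Stability Analysis based on Model-Free Protocols}\label{sec:free}

\subsection{Optimal peak gains}

Let $\W_j$ be the multiset of the values that arrive at the instants $j,\ldots,j+\tb$, and let
\begin{equation}
I_j=[\min\W_j,\ \max\W_j].
\end{equation}
The multiset $\W_j$ contains $y_j$, and it contains only samples $y_i$ with $|i-j|\le\tb$. The \emph{midrange protocol} $\Prot_M$ is
\begin{equation}
\hat y_k=\tfrac12\big(\min\W_{k-\tb}+\max\W_{k-\tb}\big).
\end{equation}
The \emph{averaging protocol} $\Prot_A(N)$ returns the arithmetic mean of all values that arrive at the instants $k-N,\ldots,k$. It is linear. Neither protocol needs synchronized clocks. Put
\begin{equation}
\mu=\tfrac12\sqrt{2\tb^2+1},\qquad a=\lfloor\mu-\tb/2\rfloor .
\end{equation}

\begin{theorem}[Optimal peak gains]\label{th:peak}
Let Assumption~\ref{as:net} hold and let $\sigma\ge0$. Write the infimum of $\alpha_\infty$ over a class of protocols as $(\tb-\sigma)_++\beta$. Then:
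\begin{enumerate}
\item[(a)] For the class of all model-free protocols, $\beta=\tb/2$. The infimum is attained by $\Prot_M$, followed by a delay of $(\sigma-\tb)_+$ steps.
\item[(b)] For linear protocols,
\begin{equation}
\beta\ge\big\lfloor(\tb-1)/\sqrt2\big\rfloor .
\end{equation}
If $\sigma=0$ or $\sigma\ge\tb+a$, then also $\beta\le\mu$. This bound is met by $\Prot_A(\tb+a)$ in the first case, and by $\Prot_A(\tb+2a)$ followed by a delay of $\sigma-\tb-a$ steps in the second.
\item[(c)] For selecting protocols, $\beta=\tb$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:peak}.
\end{IEEEproof}

\begin{remark}
With time stamps, the optimal peak gain is $(\tb-\sigma)_+$. A buffer attains it, and the constant delay $\tb$ rules out less. Hence $\beta$ is the price of not knowing which sample is which. For large $\tb$, Theorem~\ref{th:peak} shows that every optimal protocol is nonlinear.
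\end{remark}

\begin{remark}
A random choice of packets is simulated in \cite{SH2}. The expected output of a random selection that ignores the values is a linear protocol. For a fixed pattern, a packet drawn uniformly from the window of $\Prot_A(\tb+a)$ has expected age at most $\tb+\mu$, see Appendix~\ref{app:peak}. By (b), no such rule can guarantee less than $(1+1/\sqrt2)\tb-2$.
\end{remark}

\subsection{Stability criterion for the midrange protocol}

By \eqref{eq:loop}, the nominal loop is finite gain $\ell_\infty$ stable if the product of $\alpha_\infty$ and the $\ell_1$ norm of the impulse response of $M$ is below one. A test on the magnitude plot requires the $\ell_2$ gain.

\begin{theorem}[Stability criterion, midrange]\label{th:l2}
Let Assumptions~\ref{as:design} and~\ref{as:net} hold, and let $\delta P=0$. Protocol $\Prot_M$ has $\alpha_2\le\alpha$, where
\begin{subequations}
\begin{align}
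\alpha&=\frac{3\tb}{2}&&\text{for }\sigma=0,\label{eq:a0}\\
\alpha&=\frac{\tb}{2}\sqrt{\frac{7\tb^2-1}{4\tb^2-1}}&&\text{for }\sigma=\tb.\label{eq:a1}
\end{align}
\end{subequations}
In both cases, the loop is finite gain $\ell_2$ stable if
\begin{equation}\label{eq:crit}
\|M\|_\infty\,\alpha<1 .
\end{equation}
For every $\sigma$, every model-free protocol satisfies
\begin{equation}\label{eq:low2}
\alpha_2\ge\Big(2\sin\frac{\pi}{2\tb+2}\Big)^{-1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:l2}.
\end{IEEEproof}

\begin{remark}
The values in \eqref{eq:a1} and \eqref{eq:low2} coincide for $\tb=1$, and their ratio never exceeds $\pi\sqrt7/4<2.1$. For an unstable plant, $F$ has to be designed for the total delay $\hat d+\sigma$, so that $M$ depends on $\sigma$. For a stable plant, $F$ can be kept.
\end{remark}

\subsection{Example: Admissible delay bounds}\label{sec:ex}

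Consider a stable plant and a design with $F=1$ and $\hat T=0.05/(z-0.95)$. Then $\|M\|_\infty=2/39$, and \eqref{eq:crit} reads $\alpha<19.5$. The gains reported in \cite{SH2} admit $\tb\le12$ for $\Prot_3$ and $\tb\le19$ for the numbered protocol $\Prot_1$. The estimate $\alpha=\tb$ from \cite{SH3} admits $\tb\le19$ for $\Prot_3$. Protocol $\Prot_M$ with $\sigma=\tb$ admits $\tb\le29$.

\section{Stability Analysis based on the Internal Model}\label{sec:model}

\subsection{Stability criterion for uncertain stable plants}

By \eqref{eq:low2}, the gain of every model-free protocol grows linearly with $\tb$. A Smith predictor, however, contains the model output
\begin{equation}
m=\hat P z^{-\hat d}u,
\end{equation}
which indicates which received value belongs to which instant. The point of $I_j$ closest to $m_j$ is never farther from $m_j$ than $y_j$ is. Thus, with this choice the network cannot amplify the prediction error $y-m$.

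In the presence of an offset between plant and model, this choice is biased. The bias can be removed because reordering preserves sums, up to the packets still under way. For $j\ge0$, let $Z_j$ be the sum and $j-q_j$ the number of the values that arrive at the instants $0,\ldots,j-1$. The remaining $q_j\le\tb$ samples among $y_0,\ldots,y_{j-1}$ belong to $\W_j$. Let $s_j^-$ and $s_j^+$ be the sums of the $q_j$ smallest and the $q_j$ largest elements of $\W_j$. Then
\begin{equation}\label{eq:sums}
Z_j+s_j^-\le\sum_{i=0}^{j-1}y_i\le Z_j+s_j^+ .
\end{equation}
To compute $q_j$, the receiver has to know the instant at which the transmission started.

\begin{definition}[Model-based protocol]
Let $0\le\varepsilon\le\frac12$. Protocol $\Prot_\varepsilon$ returns $\hat y_k=0$ for $k<\tb$. Starting from $c_{-1}=0$, it computes at instant $j+\tb$
\begin{subequations}\label{eq:prot}
\begin{align}
J_j&=\varepsilon\Big(Z_j-\sum_{i=0}^{j-1}b_i+[s_j^-,s_j^+]\Big),\\
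c_j&=\sat_{J_j}(c_{j-1}),\\
b_j&=\sat_{I_j}(m_j+c_j),
\end{align}
\end{subequations}
and returns $\hat y_{j+\tb}=b_j$.
\end{definition}

\begin{theorem}[Stability criterion, stable plant]\label{th:model}
Let Assumptions~\ref{as:design} and~\ref{as:net} hold, let $\hat P$ be stable, and let $\Prot_\varepsilon$ be used with $\sigma=\tb$.
\begin{enumerate}
\item[(a)] If $\delta P=0$ and $w=0$, then $y=V\hat Tz^{-\hat d}r$ for every reference and every pattern.
\item[(b)] The loop is finite gain $\ell_2$ stable if
\begin{equation}\label{eq:robust}
\theta_1^2+\varepsilon^2(2\tb+1)^2\,\theta_2^2<1,
\end{equation}
where $\theta_1=\|F\hat T\delta P\|_\infty$ and $\theta_2=\|F\hat T(1+\delta P)\|_\infty$.
\item[(c)] Let \eqref{eq:robust} hold with $\varepsilon>0$, and let $F(1)=V(1)=\hat T(1)=1$. If $r-r^*\in\ell_2$ and $w-w^*\in\ell_2$ for constants $r^*$ and $w^*$, then $y-r^*\in\ell_2$ for every pattern. In particular, $y_k\to r^*$.
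\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:model}.
\end{IEEEproof}

\begin{remark}
The inequality $\theta_1<1$ is the classical robust stability condition of the filtered Smith predictor without a network \cite{Normey}. For $\varepsilon=0$, it coincides with \eqref{eq:robust}, and $\tb$ drops out. Whenever it holds, \eqref{eq:robust} is satisfied for any given $\tb$ by all sufficiently small $\varepsilon>0$. None of $C$, $F$ and $V$ has to be detuned. Only the offset estimate $c_j$ is slowed down.
\end{remark}

\begin{remark}
No model-free protocol has property (a) if $FV\hat T\neq0$. Indeed, every sequence that vanishes on a long enough initial segment is the nominal response to some reference. By \eqref{eq:loop}, property (a) would force $\eta=0$ for all such sequences. The two signals $\pm y$ in Appendix~\ref{app:peak}, shifted in time, contradict this.
\end{remark}

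\subsection{Example: Uncertain plant}

The design of Section~\ref{sec:ex} has $\|F\hat T\|_\infty=1$. Let $V=1$ and $\|\delta P\|_\infty\le0.6$, so that $\theta_1\le0.6$ and $\theta_2\le1.6$. Condition \eqref{eq:robust} holds for $0<\varepsilon<1/(4\tb+2)$. With this choice, the loop is robustly stable and free of steady-state errors, however large $\tb$ is.

\section{Summary and Outlook}\label{sec:summary}

For a receiver that sees only the packets, the missing numbers add exactly $\tb/2$ to the peak gain, and a midrange is optimal. For stable plants, the model in the Smith predictor removes the restriction on the delay bound.

The optimal $\ell_2$ gain with additional delay has been determined only within a factor $2.1$ if $\tb\ge2$. For linear protocols, the range $0<\sigma<\tb+a$ has not been settled. Theorem~\ref{th:model} does not cover unstable plants, and the guarantees for all proposed protocols rely on scalar samples and on the absence of packet losses.

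\appendices
\section{Proof of Theorem~\ref{th:peak}}\label{app:peak}

In all appendices, $n=\tb$. Put $S_j=\sum_{i=j-n+1}^{j}|v_i|$. Every element of $\W_j$ differs from $y_j$ by at most $\max\{S_j,S_{j+n}\}$.

\subsection{Upper bounds}

Since $y_j\in I_j$, the numbers $\max\W_j-y_j$ and $y_j-\min\W_j$ are nonnegative. The error of the midrange is half their difference. Hence $\Prot_M$ satisfies
\begin{equation}\label{eq:mid}
|\hat y_{j+n}-y_j|\le\tfrac12\max\{S_j,S_{j+n}\}.
\end{equation}
For $\sigma=n$, this gives peak gain at most $n/2$. Selecting the first received element of $\W_j$ gives at most $n$. For $\sigma>n$, the output is delayed further. For $\sigma<n$, the difference $y_{k-\sigma}-y_{k-n}$ adds at most $n-\sigma$ to the gain. This proves the upper bounds in (a) and (c).

For (b), let $\sigma=n+a$ and $j=k-\sigma$. Protocol $\Prot_A(n+2a)$ averages the samples $y_{j-x}$ over a set $X$ of integers $x$. This set contains all $|x|\le a$ and only $|x|\le n+a$. It suffices to show that the mean of $|x|$ over $X$ is at most $\mu$. Put $b=a+\frac12$. By convexity,
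\begin{equation*}
\sum_{x=0}^{n+a}(x-\mu)_+\le\int_{-1/2}^{n+b}(t-\mu)_+\,dt=\tfrac12(n+b-\mu)^2 .
\end{equation*}
Since $|\mu-b-n/2|\le\frac12$ and $\mu^2=n^2/2+\frac14$,
\begin{align}
\sum_{x\in X}(|x|-\mu)&\le\sum_{|x|\le a}(|x|-\mu)+2\sum_{x=0}^{n+a}(x-\mu)_+\label{eq:avg}\\
&\le b^2-\tfrac14-2b\mu+(n+b-\mu)^2\nonumber\\
&=\tfrac{n^2}{2}+2\big(\mu-b-\tfrac n2\big)^2-\mu^2-\tfrac14\le0 .\nonumber
\end{align}
Larger $\sigma$ are again handled by a further delay.

For $\sigma=0$, protocol $\Prot_A(n+a)$ averages the samples $y_{k-n-x}$ over a set $X$ with $\{0,\ldots,a\}\subset X\subset\{-n,\ldots,n+a\}$. The sum $\sum_{x\in X}(x-\mu)$ is at most half the right-hand side of \eqref{eq:avg}, hence nonpositive. The mean of the ages $n+x$, and thus the peak gain, is at most $n+\mu$.

\subsection{A signal that linear protocols cannot see}

A \emph{ramp} of amplitude $R$, where $2R$ is a positive integer, consists of $2R+1$ consecutive samples with the values $-R,-R+1,\ldots,R$, or with their negatives.

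\begin{lemma}\label{lem:ramp}
Let $R$ be an integer with $1\le R\le(n-1)/\sqrt2$. There is a random pattern for the packets of a ramp of amplitude $R$ such that the list lengths are deterministic, every list entry has expectation zero, and all packets have arrived at the instant at which the last one is sent.
\end{lemma}

\begin{IEEEproof}
By symmetry and a shift of time, assume that value $x$ is sent at instant $x$. Each list is put in uniformly random order. It then suffices to make the expected sum of each list zero. If $2R\le n$, all packets are delivered at instant $R$.

Otherwise, put $K=2R-n\ge1$ and $N=n-R-1$. The bound on $R$ is equivalent to
\begin{equation}\label{eq:KN}
K+1\le\sqrt2\,N .
\end{equation}
At each instant $t=n-R,\ldots,R$, deliver the packets $t$ and $t-n$. The remaining packets are $-N,\ldots,N$, and each of them may arrive at any of these instants. At instant $t$, they have to contribute the expected sum $n-2t$. These demands are $K,K-2,\ldots,-K$.

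Let $\Theta=(2\sqrt2-2)N$. A positive demand $d$ is given one place in its list, with target value $d$, if $d+1\le\Theta$. Otherwise it is given two places, with target value $d/2$ each. By \eqref{eq:KN}, there are at most $N/\sqrt2$ positive demands, and fewer than $(\sqrt2N-\Theta)/2+1$ of them have two places. The number of these places is therefore less than $N+1$, that is, at most $N$. Negative demands are treated symmetrically. Places with target zero are added at instant $R$ until there are $2N+1$ places. Let $g_1,\ldots,g_{2N+1}$ be their targets.

By the theorems of Hardy, Littlewood and P\'olya and of Birkhoff \cite{MOA}, a vector $g$ is the expectation of a random permutation of a vector $x$ if both have the same sum and $\sum_i(g_i-\zeta)_+\le\sum_i(x_i-\zeta)_+$ for all real $\zeta$. Here $x=(-N,\ldots,N)$. The entries of both vectors are symmetric about zero, so that only $\zeta\ge0$ has to be checked.

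Let $\varphi(t)=(t-\zeta)_+$ for $t\le\Theta$ and $\varphi(t)=(t-2\zeta)_+$ for $t>\Theta$. A positive demand $d$ contributes $(d-\zeta)_+$ or $(d-2\zeta)_+$ to $\sum_i(g_i-\zeta)_+$. By convexity of these two functions of $d$, the contribution is at most $\frac12\int_{d-1}^{d+1}\varphi$ in both cases. Therefore
\begin{align*}
4\sum_i&(g_i-\zeta)_+\le2\int_0^{\sqrt2N}\varphi(t)\,dt\\
&=(\Theta-\zeta)_+^2+(\sqrt2N-2\zeta)_+^2-(\Theta-2\zeta)_+^2 .
\end{align*}
For $\zeta\le\Theta/2$, the last line equals $2N^2-4N\zeta+\zeta^2$. For $\zeta\ge\Theta/2$, each of its first two terms is at most $(N-\zeta)_+^2$. In both cases,
\begin{equation*}
\sum_i(g_i-\zeta)_+\le\tfrac12(N-\zeta)_+^2\le\sum_{x=1}^{N}(x-\zeta)_+ .
\end{equation*}
Hence the packets $-N,\ldots,N$ can be assigned to the places at random so that all targets are met in expectation.
\end{IEEEproof}

\subsection{Lower bounds}

For each class, a sequence with $|v_i|\le1$ and an index $j$ are constructed such that the error at instant $k=j+\sigma$ is at least $R=|y_j|$. In each construction, all packets up to $j$ have arrived at instant $j$.

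For (a), let $R=n/2$. Concatenate ramps of alternating direction with amplitudes $\min\{i,R\}$, $i=1,2,\ldots$, and let $j$ be the last index of a ramp of amplitude $R$. Each ramp has at most $n+1$ samples and is delivered as one list at its last instant. With suitable list orders, $y$ and $-y$ produce the same lists and hence the same $\hat y_k$. For one of them, $|\eta_k|\ge|y_{k-\sigma}|$.

For (b), let $R=\lfloor(n-1)/\sqrt2\rfloor$, which may be assumed positive. Use the same concatenation and deliver each ramp according to Lemma~\ref{lem:ramp}. The coefficients of a linear protocol are then deterministic, so that $\hat y_k$ has expectation zero. For some pattern, $|\eta_k|\ge|y_{k-\sigma}|$.

For (c), let $R=n$, $j=2n$ and $y_i=(n-|i-j|)_+$. For $j-n<i\le j$, deliver the packets $i-n$ and $i$ at instant $i$. For $j<i\le j+n$, deliver the packets $i$ and $i+n$ at instant $i+n$. All other packets have delay zero. Every nonempty list contains a zero, which the network puts in the position selected at instant $k$. Hence $\hat y_k=0$ and $|\eta_k|=|y_{k-\sigma}|$.

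This proves the lower bounds for $\sigma\ge n$. For $\sigma<n$, change the samples after $j$ so that $|y_i|$ increases by one in each step, and give them delay $n$. None of them has arrived at $k=j+n$. The three arguments apply at this instant and give an error of at least $|y_{j+n-\sigma}|=R+n-\sigma$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:l2}}\label{app:l2}

For the upper bounds, causality allows us to set $v_k=0$ for $k>T$ and to sum over all integers. Note that $\|S\|_2\le n\|v\|_2$.

Let $\sigma=0$ and $j=k-n$. Since $\max\W_j\ge y_j$,
\begin{equation*}
y_k-\hat y_k\le\tfrac12(y_k-y_j)+\tfrac12(y_k-\min\W_j)\le S_k+\tfrac12S_j .
\end{equation*}
The same bound holds for $\hat y_k-y_k$, which proves \eqref{eq:a0}.

Let $\sigma=n$. The following estimate is a discrete counterpart of the bound with constant $7/4$ in \cite{SF}. For all $t>0$,
\begin{align*}
\max\{S_j,S_{j+n}\}^2\le{}&\tfrac{1+t}{4}(S_j+S_{j+n})^2\\
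&+\tfrac{1+1/t}{4}(S_j-S_{j+n})^2 .
\end{align*}
Choose $t=1/(1+\kappa)$ with $\kappa=(n^2-1)/(3n^2)$. Parseval's identity, applied to $(|v_i|)$, bounds the sum over $j$ by $\|v\|_2^2$ times
\begin{equation}\label{eq:mult}
(1+t)\sup_\omega\frac{\sin^2n\omega}{\sin^2\omega}\big(1+\kappa\sin^2n\omega\big).
\end{equation}
For $0<i<n$, we have $|\sin n\omega|\le|\sin i\omega|+|\sin(n-i)\omega|$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\tfrac{i(n-i)}{n}\sin^2n\omega\le(n-i)\sin^2i\omega+i\sin^2(n-i)\omega .
\end{equation*}
Summation over $i$ yields
\begin{align*}
\frac{\sin^2n\omega}{\sin^2\omega}&=n^2-4\sum_{i=1}^{n-1}(n-i)\sin^2i\omega\\
&\le n^2\big(1-\kappa\sin^2n\omega\big).
\end{align*}
Thus \eqref{eq:mult} is at most $(1+t)n^2=n^2(7n^2-1)/(4n^2-1)$. Together with \eqref{eq:mid}, this proves \eqref{eq:a1}.

By \eqref{eq:loop}, $\|\eta\|_{2,T}\le\alpha\big(2\|y^0\|_{2,T}+\|M\|_\infty\|\eta\|_{2,T}\big)$. Under \eqref{eq:crit}, the gain from $(r,w)$ to $\eta$ is therefore finite. Since $\eta$ is an additive input of an internally stable linear loop, the same holds for $u$ and $y$.

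For \eqref{eq:low2}, take $y_j=\cos\big(\pi(j+\frac12)/(n+1)\big)$ for $j\ge0$. Deliver each successive block of $n+1$ samples as one list at its last instant. The values in each block are symmetric about zero, so that $y$ and $-y$ can produce the same $\hat y$. The triangle inequality gives $\alpha_2\|v\|_{2,T}\ge\|y\|_{2,T-\sigma}$. The mean square of $y$ is $\frac12$ and that of $v$ is $2\sin^2\frac{\pi}{2n+2}$. Letting $T\to\infty$ proves the claim. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:model}}\label{app:model}

Denote the true and the delivered prediction error by $e=y-m$ and $\hat e=b-m$. Relation \eqref{eq:fsp} becomes
\begin{equation*}
u=\frac{C}{1+C\hat P}\big(Vr-Fz^{-n}\hat e\big).
\end{equation*}
Consequently,
\begin{subequations}\label{eq:ey}
\begin{align}
e&=\delta P\,\hat Tz^{-\hat d}\big(Vr-Fz^{-n}\hat e\big)+Pw,\\
y&=(1+\delta P)\hat Tz^{-\hat d}\big(Vr-Fz^{-n}\hat e\big)+Pw,
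\end{align}
\end{subequations}
and all transfer functions in these three relations are stable. Put $\xi_j=y_j-b_j=e_j-\hat e_j$ and $D_j=\sum_{i=0}^{j-1}\xi_i$. By \eqref{eq:sums},
\begin{equation}\label{eq:inJ}
\varepsilon D_j\in J_j .
\end{equation}

In case (a), $y=m$. Suppose that $c_{j-1}=0$ and $\xi_i=0$ for $i<j$. Then $0\in J_j$, so that $c_j=0$. As $m_j=y_j\in I_j$, it follows that $b_j=y_j$. By induction $\hat e=0$, and \eqref{eq:ey} proves (a).

Next, it is shown that for $\varepsilon>0$ and all constants $c^*$ and $y^*$
\begin{align}
\|\hat e-c^*\|_{2,T}^2\le{}&\|e-c^*\|_{2,T}^2+\rho^2\|y-y^*\|_{2,T+n}^2\nonumber\\
&+(c^*)^2/\varepsilon,\label{eq:diss}
\end{align}
where $\rho=\varepsilon(2n+1)$. Put $U_j=\varepsilon D_j-c^*$ and $f_j=c_j-\varepsilon D_j$. The value $b_j$ is the projection of $m_j+c_j$ onto an interval containing $y_j$. Hence $\xi_j(\hat e_j-c_j)\ge0$. Using $U_{j+1}=U_j+\varepsilon\xi_j$ and $\varepsilon\le\frac12$, one obtains
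\begin{align}
(e_j&-c^*)^2-(\hat e_j-c^*)^2\nonumber\\
&=\xi_j^2+2\xi_j(\hat e_j-c^*)\nonumber\\
&\ge\xi_j^2+2\xi_j(U_j+f_j)\nonumber\\
&=(1-\varepsilon)\xi_j^2+2\xi_jf_j+(U_{j+1}^2-U_j^2)/\varepsilon\nonumber\\
&\ge-2f_j^2+(U_{j+1}^2-U_j^2)/\varepsilon .\label{eq:step}
\end{align}
By \eqref{eq:inJ} and $c_j\in J_j$, we have $|f_j|\le\varepsilon(s_j^+-s_j^-)$. After cancelling common terms, $s_j^+-s_j^-$ is a signed sum of at most $2n$ distinct packets of $\W_j$, with equally many signs of each kind. Thus
\begin{equation*}
f_j^2\le2n\varepsilon^2\sum_{x\in\W_j}(x-y^*)^2 .
\end{equation*}
Each packet belongs to at most $n+1$ of the multisets $\W_0,\ldots,\W_T$, and these contain only samples with indices $0,\ldots,T+n$. Hence
\begin{equation*}
2\|f\|_{2,T}^2\le4n(n+1)\varepsilon^2\|y-y^*\|_{2,T+n}^2 .
\end{equation*}
Summing \eqref{eq:step} with $U_0=-c^*$ proves \eqref{eq:diss}. For $\varepsilon=0$, we have $c_j=0$ and $|\hat e_j|\le|e_j|$. Then \eqref{eq:diss} holds for $c^*=0$ without its last term.

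Let $\tilde e$ and $\tilde y$ be the right-hand sides of \eqref{eq:ey} with $\hat e$ replaced by the constant sequence $c^*$. With $X=\|\hat e-c^*\|_{2,T}$, causality and the factor $z^{-n}$ give
\begin{align*}
\|e-c^*\|_{2,T}&\le\theta_1X+\|\tilde e-c^*\|_{2,T},\\
\|y-y^*\|_{2,T+n}&\le\theta_2X+\|\tilde y-y^*\|_{2,T+n}.
\end{align*}
Insert these bounds into \eqref{eq:diss} and apply the triangle inequality in $\mathbb{R}^3$. With $\gamma=(\theta_1^2+\rho^2\theta_2^2)^{1/2}<1$, the result is
\begin{align}
(1-\gamma)X\le{}&\|\tilde e-c^*\|_{2,T}+\rho\|\tilde y-y^*\|_{2,T+n}\nonumber\\
&+|c^*|/\sqrt\varepsilon .\label{eq:final}
\end{align}

For (b), take $c^*=y^*=0$, so that the last term is absent. The sequences $\tilde e$ and $\tilde y$ are responses of stable systems to $r$ and $w$. Therefore \eqref{eq:final} bounds $\|\hat e\|_{2,T}$ by a constant times $\|r\|_{2,T+n}+\|w\|_{2,T+n}$. Up to instant $T+n$, the signals $u$ and $y$ depend on $\hat e$ only through $\hat e_0,\ldots,\hat e_T$, and before instant $n$ they do not depend on it. This proves (b).

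For (c), note that $|\delta P(1)|\le\theta_1<1$. Take $y^*=r^*$, and let $c^*$ be the solution of
\begin{equation*}
c^*=\delta P(1)(r^*-c^*)+P(1)w^* .
\end{equation*}
The steady-state values of $\tilde e$ and $\tilde y$ are then $c^*$ and $r^*$. Since all transfer functions are stable and rational, $\tilde e-c^*$ and $\tilde y-r^*$ belong to $\ell_2$. By \eqref{eq:final}, $X$ is bounded in $T$, and so is $\|y-r^*\|_{2,T+n}$. \hfill$\blacksquare$

\end{document}
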